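\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{mathrsfs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def \ep{\hbox{ }\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\supp}{{\rm supp}}

\begin{document}

\title{The Order of Necessary and Sufficient Local Optimality Conditions for Sparse Bilinear Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Huang and Zhao gave first-order necessary optimality conditions for bilinear least squares problems with sparsity levels $s$ and $t$. For $2\le s\le t$, we study the order to which such conditions must be raised before they characterize local minimizers. Order one is enough if the residual is below an explicit threshold, and order two is enough if the tensor is an exact isometry. As soon as both assumptions are relaxed, by any amount, the worst-case order lies between $2\max\{2,t/(3s)\}^{s-1}$ and $2(66t/s)^{s-1}$, and it equals $2t$ when $s=2$. The first upper bound holds for every tensor. The lower bound holds for noiseless data, at a point that satisfies all the conditions of Deng, Huang and Zhao. On the same class of instances, testing local optimality is $\forall\R$-hard. Under the exponential time hypothesis, it cannot be done in time $h(s)L^{o(s)}$, where $L$ is the input length and $h$ is any computable function.
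\vspace{3mm}

\noindent {\bf Key words:}\hspace{2mm} Bilinear least squares problem, sparsity constraint, higher-order optimality condition, restricted isometry, degenerate saddle point, lower bound
\vspace{3mm}

\noindent {\bf AMS subject classifications:}\hspace{2mm} 90C46, 90C26, 90C60, 14P10
\end{abstract}

\section{Introduction}

Algorithms for sparse optimization usually stop at a point that satisfies some necessary optimality condition, so it matters how much such a condition says about the point. For the sparse least squares problem
\begin{equation}\label{linear}
\min_{x\in\R^m}\{\|Ax-b\|^2:\ \|x\|_0\le s\},
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$, the local answer is complete. The feasible set is a finite union of subspaces and the objective is convex, so first-order stationarity in the Bouligand sense is equivalent to local optimality. For general smooth objectives, first-order conditions were developed by Beck and Eldar \cite{BE13} and by Pan, Xiu and Zhou \cite{PXZ15}, and second-order conditions appear in \cite{PXZ15,BS18}.

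Blind deconvolution and sparse rank-one matrix sensing \cite{LWB18} lead to a bilinear version of (\ref{linear}). Let $\A=(a_{ijk})\in\R^{l\times m\times n}$, $b\in\R^l$, $s<m$ and $t<n$. Write $(\A xy)_i=\sum_{j,k}a_{ijk}x_jy_k$, and let $\gamma_x$ be the smallest index in the support of $x\ne0$. Deng, Huang and Zhao \cite{DHZ26} considered the problem
\begin{equation}\label{model}
\begin{array}{cl}
\min & f(x,y)=\frac12\|\A xy-b\|^2\\
\mbox{\rm s.t.} & x_{\gamma_x}=1,\quad \|x\|_0\le s,\quad \|y\|_0\le t.
\end{array}
\end{equation}
They characterized its N-type, T-type, M- and $L$-like stationary points, introduced its coordinate-wise (CW) minima, and obtained necessary optimality conditions from these notions.

In this paper, we ask how far those conditions must be strengthened to become sufficient for local optimality. A feasible point $z$ is called $k$-stationary if $f(z')\ge f(z)-o(\|z'-z\|^k)$ for feasible $z'\to z$. This condition is necessary for every $k$, and for $k=1$ it is the ${\rm N^B}$-stationarity of \cite{DHZ26}. We look for the least $k$ for which it is also sufficient. Throughout, we assume that $2\le s\le t$, so that the normalization is placed on the sparser block.

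Two lines of work suggest different answers. The first concerns nearly isometric operators. If the constraints of (\ref{model}) are dropped, the data are noiseless and the restricted condition number is below $2$, then every second-order stationary point is a global minimizer \cite{HLB20}. Local guarantees for small residuals are given in \cite{BH18,HLB20}. Kurdyka--\L ojasiewicz exponents for matrix factorization and matrix sensing without sparsity constraints were recently computed in \cite{JO26,ERA26}.

The second line concerns general polynomials. There, the chain of equations $x_{i+1}=x_i^d$ produces exponentially flat critical points (see Koll\'ar \cite[Example 1]{K99}). The general upper bounds for \L ojasiewicz exponents \cite{G99,K99,DK05} are exponential in the total number of variables, which is $s+t-1$ on a fixed support of (\ref{model}). Testing local optimality of a quartic is co-NP-hard \cite{MK87}, and finding a fourth-order local minimum is NP-hard \cite{AG16}. These examples are not required to be bilinear least squares problems or to be well conditioned. To our knowledge, it was not known which kind of behavior (\ref{model}) has.

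We answer this in terms of two parameters, defined in Section \ref{sect2}. The first, $\kappa\ge1$, bounds the restricted condition number of $\A$. The second, $\omega>0$, bounds the residual at $z=(x,y)$ relative to $\|x\|\|y\|$, on the supports adjacent to $z$. Let $K(s,t;\kappa,\omega)$ be the least order that is sufficient under these bounds. Our results are as follows.
\begin{itemize}
\item For all $\kappa>1$ and $\omega>1$,
$$
2\max\Big\{2,\frac{t}{3s}\Big\}^{s-1}\le K(s,t;\kappa,\omega)\le 2\Big(\frac{66\,t}{s}\Big)^{s-1},
\qquad K(2,t;\kappa,\omega)=2t.
$$
Thus $K^{1/(s-1)}$ is determined up to an absolute factor. The upper bound $2(66t/s)^{s-1}$ needs no assumption on the data, and it is polynomial in $t$ for fixed $s$.

\item The lower bound is realized with noiseless data, at a point where $\nabla f$ vanishes and no change of a single block lowers $f$. This point meets every stationarity condition in \cite{DHZ26}.

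\item Both thresholds are sharp: $K=1$ if $\omega\le1$, and $K=2$ if $\kappa=1<\omega$. These two cases are short adaptations of arguments in \cite{BH18,HLB20}.

\item For fixed $\kappa>1$ and $\omega>1$, deciding local optimality is $\forall\R$-hard. Under the exponential time hypothesis (ETH), it has no algorithm with running time $h(s)L^{o(s)}$ on inputs of length $L$. This limits exact tests of every form, not only those based on the order of growth.
\end{itemize}
The number $l$ of measurements is unrestricted, and our examples have $l\ge mn$.

The lower bound starts from the chain in \cite{K99}. The difficulty is to build links of degree about $t/s$ while keeping $\|\A xy\|^2$ arbitrarily close to $\|x\|^2\|y\|^2$. When $t$ is exponentially large in $s$, we do this with the classical composition formulas of Hurwitz and Radon \cite{Sh00}. Otherwise we confine $x$ to a quadric, at the cost of one link. The upper bound follows the idea of Gwo\'zdziewicz and Koll\'ar \cite{G99,K99} of tracking minimizers over the boundaries of small cubes, combined with a two-block B\'ezout count.

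Section \ref{sect2} collects the definitions and the quoted results. Section \ref{sect3} treats in turn the low-order cases, the upper bounds, the lower bounds and the complexity of testing. Section \ref{sect4} concludes.

\section{Preliminaries}\label{sect2}

Let $F$ be the feasible set of (\ref{model}). We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $e_i$ for coordinate vectors. The letters $c$ and $C$ denote positive constants that may depend on the instance. We also regard $\A$ as the linear map on $\R^{m\times n}$ with $\A(xy^\top)=\A xy$. For $z=(x,y)\in F$, put
$$
G:=\A^*(\A xy-b)\in\R^{m\times n}.
$$
Then $\nabla f(z)=(Gy,G^\top x)$, and for any $z'=(x',y')$,
\begin{equation}\label{expand}
f(z')-f(z)=\langle G,Z\rangle+\tfrac12\|\A(Z)\|^2,\qquad Z:=x'y'^\top-xy^\top .
\end{equation}

The next definition is a constrained form of the notion of a $k$-th order local minimum in \cite{AG16}.

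\begin{definition}
Let $k\ge1$ be an integer. A point $z\in F$ is $k$-stationary if
$$
\liminf_{z'\to z,\ z'\in F\setminus\{z\}}\frac{f(z')-f(z)}{\|z'-z\|^k}\ge0 .
$$
\end{definition}

A pair of index sets $(S,T)$ is called {\it admissible} at $z=(x,y)\in F$ if
$$
\supp(x)\subseteq S\subseteq\{\gamma_x,\ldots,m\},\quad |S|\le s,\qquad \supp(y)\subseteq T,\quad |T|\le t.
$$
For such a pair, let $F_{S,T}\subseteq F$ be the affine space of all $(x',y')$ with $x'_{\gamma_x}=1$, $\supp(x')\subseteq S$ and $\supp(y')\subseteq T$. Let $G_{S,T}$ be the matrix $G$ with its entries outside $S\times T$ set to zero.

\begin{lemma}\label{pieces}
Near $z\in F$, the set $F$ is the union of the spaces $F_{S,T}$ over the admissible pairs. Moreover, $z$ is $1$-stationary if and only if it is ${\rm N^B}$-stationary, and this holds if and only if
\begin{equation}\label{first}
G_{S,T}\,y=0\quad\mbox{and}\quad G_{S,T}^\top x=0\quad\mbox{for all admissible }(S,T).
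\end{equation}
\end{lemma}

\noindent{\bf Proof}. If $(x',y')\in F$ is close to $z$, its supports contain those of $z$. The first nonzero entry of $x'$ equals $1$, so it cannot occur before $\gamma_x$ (cf.\ \cite{DHZ26}). This proves the first claim. Hence both notions of stationarity say that $\nabla f(z)$ is orthogonal to the directions of each $F_{S,T}$. That is, $(G^\top x)_j=0$ for $j\in T$ and $(Gy)_i=0$ for $i\in S\setminus\{\gamma_x\}$. These equations also give $(Gy)_{\gamma_x}=x^\top Gy=0$, so they are equivalent to (\ref{first}).
\ep

\begin{definition}
Let $\kappa\ge1$ and $\omega>0$.
\begin{itemize}
\item[(i)] $\A$ is $\kappa$-conditioned if $\|Z\|^2\le\|\A(Z)\|^2\le\kappa\|Z\|^2$ for every $Z$ of rank at most two with at most $s$ nonzero rows and at most $t$ nonzero columns.
\item[(ii)] A point $z=(x,y)\in F$ has residual level at most $\omega$ if $\|G_{S,T}\|_2\le\omega\|x\|\|y\|$ for every admissible $(S,T)$.
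\item[(iii)] $K(s,t;\kappa,\omega)$ is the least $k\ge1$ such that, for every $l$, every $\kappa$-conditioned $\A$ and every $b$, each $k$-stationary point with residual level at most $\omega$ is a local minimizer of (\ref{model}).
\end{itemize}
\end{definition}

Our bounds hold for all $m>s$ and $n>t$, so $m$ and $n$ are omitted from the notation. We call the data {\it noiseless} if $b=\A x^\circ y^\circ$ for some $(x^\circ,y^\circ)\in F$.

We will use the following known results.

\begin{lemma}{\rm(\cite{MS87})}\label{bezout}
Consider $n_1+n_2$ polynomial equations on $\mathbb{C}^{n_1}\times\mathbb{C}^{n_2}$. Suppose that the $i$-th has degree at most $d_i$ in the first block and at most $d_i'$ in the second. Then the number of isolated solutions is at most the coefficient of $\alpha^{n_1}\beta^{n_2}$ in $\prod_i(d_i\alpha+d_i'\beta)$.
\end{lemma}

\begin{lemma}\label{known}
{\rm(i) (\cite{S13})} It is $\exists\R$-complete to decide whether given integer polynomials of degree at most two have a common real zero in the unit ball.

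{\rm(ii) (\cite{CHKX06})} Unless ETH fails, there is no computable $h$ such that the existence of a $k$-clique in a graph with $\nu$ vertices can be decided in time $h(k)\nu^{o(k)}$.
\end{lemma}

Here $\exists\R$ is the class of problems reducible in polynomial time to the existential theory of the reals. The class $\forall\R$ of their complements contains co-NP. We also need an elementary estimate.

\begin{lemma}\label{valley}
Let $g,h,\varphi$ be smooth functions of $(\tau,\rho)\in\R\times\R^j$ near the origin, and let $D\ge2$ be an integer. Suppose that $g(\tau,0)=0$, that $h(\tau,0)$ and $\varphi(\tau,0)$ are $O(|\tau|^D)$, and that $\nabla h(0)=\nabla\varphi(0)=0$. Then for each $c>0$ there is $C$ such that
$c\|\rho\|^2+gh-\varphi^2\ge-C\tau^{2D}$ near the origin.
\end{lemma}

\noindent{\bf Proof}. There is $C_1$ such that, for any $\delta>0$, we have $|g|\le C_1\|\rho\|$ and $|h|,|\varphi|\le C_1|\tau|^D+\delta\|\rho\|$ in a small neighborhood. For small $\delta$, the expression is therefore at least $\frac c2\|\rho\|^2-C_1^2\|\rho\||\tau|^D-2C_1^2\tau^{2D}$. Minimizing over $\|\rho\|$ gives the claim.
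\ep

\section{Higher-order optimality conditions}\label{sect3}

\subsection{Sufficiency of first- and second-order conditions}

We begin with the two cases in which a low order is enough. The inequality in (i) and the descent direction in (ii) below are rank-one forms of those used in \cite{BH18,HLB20}.

\begin{theorem}\label{low}
{\rm(i)} If $\omega\le1$, then $K(s,t;\kappa,\omega)=1$ for every $\kappa\ge1$.

{\rm(ii)} If $\omega>1$, then $K(s,t;1,\omega)=2$.
\end{theorem}

\noindent{\bf Proof}. Let $z=(x,y)$ be $1$-stationary and put $\sigma:=\|x\|\|y\|$.

(i) Fix an admissible pair $(S,T)$ and a point $z'=(x',y')\in F_{S,T}$. If $y=0$, then $G_{S,T}=0$, and (\ref{expand}) gives $f(z')\ge f(z)$. Otherwise, let $x'_\perp$ and $y'_\perp$ be the components of $x'$ and $y'$ orthogonal to $x$ and $y$. Put
$$
\alpha:=|\langle x',x\rangle\langle y',y\rangle|/\sigma,\qquad \beta:=\|x'_\perp\|\|y'_\perp\|.
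$$
By (\ref{first}), $\langle G,Z\rangle={x'_\perp}^{\!\top} G_{S,T}\,y'_\perp\ge-\sigma\beta$. By the Cauchy--Schwarz inequality, $\|x'\|\|y'\|\ge\alpha+\beta$. Hence
$$
\|Z\|^2\ge(\alpha+\beta)^2-2\sigma\alpha+\sigma^2=(\alpha+\beta-\sigma)^2+2\sigma\beta\ge2\sigma\beta .
$$
Now (\ref{expand}) gives $f(z')\ge f(z)$, so $z$ is a local minimizer by Lemma \ref{pieces}.

(ii) Let $\kappa=1$. If $z$ is not a local minimizer, then by (i) some admissible pair has $g:=\|G_{S,T}\|_2>\sigma$. Take unit singular vectors $p,q$ with $p^\top G_{S,T}\,q=-g$. They are supported in $S$ and $T$, and (\ref{first}) gives $p\perp x$ and $q\perp y$. By (\ref{expand}),
\begin{equation}\label{second}
f(x+\tau\|x\|^2p,\ y+\tau gq)-f(z)=-\tfrac12\|x\|^2(g^2-\sigma^2)\tau^2+O(\tau^4).
\end{equation}
Divide the first argument by its $\gamma_x$-th entry and multiply the second by the same number. This preserves $f$ and gives a point of $F_{S,T}$ at distance $O(|\tau|)$ from $z$. So $z$ is not $2$-stationary, and $K\le2$.

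For the reverse inequality, take $z\in F$ with $\|x\|_0=s$ and $\|y\|_0=t$. Take unit vectors $p\perp x$ and $q\perp y$ supported in $\supp(x)$ and $\supp(y)$. Let $\A$ be vectorization and let $b=\A(xy^\top+\omega\sigma pq^\top)$. Then $G=-\omega\sigma pq^\top$, so $z$ is $1$-stationary with residual level at most $\omega$. By (\ref{second}), it is not a local minimizer.
\ep

\subsection{Upper bounds on the order}

\begin{lemma}\label{growth}
Let $\varphi$ be a real polynomial on $\R^{n_1}\times\R^{n_2}$ of degree at most two in each block, with $\varphi(0)=0$. Put $B:=2\cdot8^{n_1}\binom{n_1+n_2}{n_1}$. If $0$ is not a local minimizer of $\varphi$, then there are $c>0$ and nonzero points $w^j\to0$ with $\varphi(w^j)\le-c\|w^j\|^B$.
\end{lemma}

\noindent{\bf Proof}. Put $\nu:=n_1+n_2$ and $\psi(r):=\min\{\varphi(w):\|w\|_\infty=r\}$. For a nonzero $\sigma\in\{-1,0,1\}^\nu$, substitute $w_i=\sigma_ir$ in $\varphi$ whenever $\sigma_i\ne0$. Call the result $\varphi_\sigma(r,w')$, where $w'$ lists the remaining (free) coordinates.

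{\bf Part 1}. We construct a plane curve for each perturbed problem. For $\eta\in\R^\nu$, let $\eta'$ list its free coordinates, and let $V_{\sigma,\eta}$ be the set of complex solutions $(r,w')$ of $\nabla_{w'}\varphi_\sigma=\eta'$. There is one more unknown than there are equations. So, for $\eta$ outside a proper algebraic set, each $V_{\sigma,\eta}$ is empty or a curve. Its degree is at most $3^\nu$ by B\'ezout's inequality. Fix such an $\eta$.

Map $V_{\sigma,\eta}$ to the $(r,\zeta)$-plane by setting $\zeta=\varphi_\sigma(r,w')$. A component on which $\varphi_\sigma$ is constant is sent into a line $\zeta={\rm const}$. The image of any other component is an irreducible curve with finitely many points removed. Let $P_{\sigma,\eta}(r,\zeta)$ be the product of the distinct irreducible equations of these lines and curves, the empty product being $1$. Its total degree is at most $4\cdot3^\nu$.

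For all but finitely many $\zeta$, the polynomial $P_{\sigma,\eta}(\cdot,\zeta)$ has $\deg_rP_{\sigma,\eta}$ distinct roots, each root comes from a solution of
\begin{equation}\label{system}
\varphi_\sigma(r,w')=\zeta,\qquad \nabla_{w'}\varphi_\sigma(r,w')=\eta',
\end{equation}
and (\ref{system}) has finitely many solutions. We count them by Lemma \ref{bezout}. Keep each free coordinate in its own block. Put $r$ in the first block if $\sigma$ is nonzero somewhere in that block, and in the second block otherwise. The new blocks have sizes $n_1'\le n_1$ and $n_2'\le n_2$.

Every equation in (\ref{system}) has degree at most $4$ in the first block and at most $2$ in the second. The derivatives with respect to free coordinates of the second block have degree at most $1$ in that block, and there are at most $n_1+1$ other equations. Therefore
$$
\deg_rP_{\sigma,\eta}\le\binom{n_1'+n_2'}{n_1'}4^{n_1'}2^{n_1+1}\le B .
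$$

{\bf Part 2}. We remove the perturbation. Scale each $P_{\sigma,\eta}$ so that its coefficient vector has norm one. Choose a sequence of such $\eta$ tending to $0$ along which $P_{\sigma,\eta}\to P_\sigma$ for every $\sigma$. Then $P_\sigma\ne0$ and $\deg_rP_\sigma\le B$.

Fix $r>0$, and let $w_\eta$ minimize $\varphi(w)-\langle\eta,w\rangle$ subject to $\|w\|_\infty=r$. It lies in the relative interior of a face of the cube, with some sign pattern $\sigma$. Thus $(r,w_\eta')\in V_{\sigma,\eta}$ and $P_{\sigma,\eta}(r,\varphi(w_\eta))=0$. Since $\varphi(w_\eta)\to\psi(r)$, we obtain $P_\sigma(r,\psi(r))=0$ for some $\sigma$ depending on $r$.

Divide each $P_\sigma$ by the largest possible power of $\zeta$, and call the quotient $\tilde P_\sigma$. Then $\tilde P_\sigma(\cdot,0)$ is nonzero and has degree at most $B$. If $r$ is small and $\psi(r)<0$, the corresponding $\sigma$ satisfies
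$$
cr^B\le|\tilde P_\sigma(r,0)|=|\tilde P_\sigma(r,0)-\tilde P_\sigma(r,\psi(r))|\le C|\psi(r)| .
$$
By assumption, $\psi(r)<0$ for arbitrarily small $r$. This proves the lemma.
\ep

\begin{theorem}\label{upper}
{\rm(i)} Let $B:=2\cdot8^{s-1}\binom{s+t-1}{s-1}$. Then $B\le2(66t/s)^{s-1}$, and for arbitrary $\A$ and $b$, every $B$-stationary point of (\ref{model}) is a local minimizer.

{\rm(ii)} If $s=2$ and $\A$ is $\kappa$-conditioned for some $\kappa$, then every $2t$-stationary point is a local minimizer.
\end{theorem}

\noindent{\bf Proof}. If $z$ is not a local minimizer, then by Lemma \ref{pieces} it fails to be one on some $F_{S,T}$.

(i) Apply Lemma \ref{growth} to $f-f(z)$ on this space, with $n_1\le s-1$ and $n_2\le t$. It shows that $z$ is not $B$-stationary. The estimate for $B$ follows from $\binom{s+t-1}{s-1}\le\big(\exp(1)\frac{s+t-1}{s-1}\big)^{s-1}$ and $\frac{s+t-1}{s-1}\le\frac{3t}{s}$.

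(ii) We may assume that $z$ is $1$-stationary. Since $f$ is convex on $F_{S,T}$ when $|S|=1$ or $T=\emptyset$, we have $S=\{\gamma_x,i\}$ and $T\ne\emptyset$. Let $A(\xi)$ be the matrix of the map $y'\mapsto\A(e_{\gamma_x}+\xi e_i)y'$ on vectors supported in $T$. It is affine in $\xi$ and has full column rank. So the least squares solution $y(\xi)$ is smooth, $y(x_i)=y$, and
$$
\varphi(\xi):=f(e_{\gamma_x}+\xi e_i,\,y(\xi))-f(z)
=\frac{\det\big([A(\xi)\ b]^\top[A(\xi)\ b]\big)}{2\det\big(A(\xi)^\top A(\xi)\big)}-f(z).
$$
This is a rational function with a positive denominator and a numerator of degree at most $2t$. It takes negative values arbitrarily near $x_i$. At those points $\varphi(\xi)\le-c|\xi-x_i|^{2t}$, so $z$ is not $2t$-stationary.
\ep

\subsection{Lower bounds on the order}

\subsubsection{Model functions and their realization}

The examples are first built on $\R^s\times\R^t$. In these constructions $x=(x_0,\ldots,x_{s-1})$ and $y=(y_0,\ldots,y_{t-1})$ are indexed from zero, and $y':=(y_0,\ldots,y_{s-1})$. Put
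$$
\Sigma:=\{(x,y)\in\R^s\times\R^t:\ \|x\|=1\},\qquad \e:=(e_0,e_0)\in\Sigma .
$$
A biquadratic form is a polynomial that is homogeneous of degree two in each of $x$ and $y$.

\begin{definition}
A $\theta$-model is a polynomial
$$
\Phi(x,y)=\|x\|^2\|y\|^2-2\langle x,y'\rangle+1+R(x,y)
$$
with $\Phi(\e)=0$, where $R$ is a biquadratic form whose coefficients have absolute sum at most $\theta$. An integer $D\ge2$ is attainable if, for every $\theta>0$, there is a $\theta$-model such that $\e$ is not a local minimizer of $\Phi$ on $\Sigma$, but $\Phi(x,y)\ge-C\|(x,y)-\e\|^D$ on $\Sigma$ near $\e$.
\end{definition}

The next lemma turns a model into an instance of (\ref{model}). The sparsity constraints allow us to make the data noiseless, by placing the exact solution on another support.

\begin{lemma}\label{realize}
Let $0<\theta\le1/4$, and let $\Phi$ be a $\theta$-model whose restriction to $\Sigma$ has a critical point at $\e$. Then there are noiseless data $(\A,b)$ and a point $\bar z=(\bar x,\bar y)\in F$ such that:
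\begin{itemize}
\item[(a)] $\|Z\|^2\le\|\A(Z)\|^2\le(1+8\theta)\|Z\|^2$ for all $Z\in\R^{m\times n}$;
\item[(b)] $\|\bar x\|_0=s$, $\|\bar y\|_0=t$, $\nabla f(\bar z)=0$, and $\bar z$ has residual level at most $1+8\theta$;
\item[(c)] there is a diffeomorphism from a neighborhood of $\e$ in $\Sigma$ onto a neighborhood of $\bar z$ in $F$, sending $\e$ to $\bar z$, under which $f-f(\bar z)$ is a positive constant times $\Phi$.
\end{itemize}
If $s\ge3$, $m=s+1$, $n=t+1$, and $\theta$ and $\Phi$ are rational, then rational $\A$, $b$ and $\bar z$ can be computed in polynomial time.
\end{lemma}

\noindent{\bf Proof}. Each monomial of $R$ is a product of two entries of $xy^\top$. Hence $R(x,y)=\langle xy^\top,\mathcal R(xy^\top)\rangle$ for a self-adjoint operator $\mathcal R$ of norm at most $\theta$. Take orthogonal matrices of orders $s$ and $t$ whose first columns have no zero entry. Append zero rows to them to obtain $U\in\R^{m\times s}$ and $V\in\R^{n\times t}$.

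Let $J:=[I_s\ 0]\in\R^{s\times t}$, $\hat J:=UJV^\top$, $E:=e_me_n^\top\in\R^{m\times n}$ and $\beta:=s/\theta$. Define
$$
\mathcal H(Z):=Z+U\mathcal R(U^\top ZV)V^\top+\beta^{-1}\big(\langle\hat J,Z\rangle E+\langle E,Z\rangle\hat J\big).
$$
Since $\hat J\perp E$ and $\|\hat J\|=\sqrt s$, the spectrum of $\mathcal H$ lies in $[1-2\theta,1+2\theta]$. Choose $\A$ with $\A^*\A=\mathcal H/(1-2\theta)$, and put $b:=\A(\beta E)$. Then (a) holds, and the data are noiseless because $(e_m,\beta e_n)\in F$.

For $(x,y)\in\Sigma$ near $\e$, define
$$
z(x,y):=\big(Ux/(Ux)_1,\ (Ux)_1Vy\big),\qquad \bar z:=z(\e),
$$
where $(Ux)_1$ is the first entry of $Ux\in\R^m$. The only admissible pair at $\bar z$ is $S=\{1,\ldots,s\}$, $T=\{1,\ldots,t\}$, and $z(\cdot)$ is a local diffeomorphism onto $F_{S,T}$. From $\mathcal H(\beta E)=\beta E+\hat J$ we get
$$
2(1-2\theta)f(z(x,y))=\Phi(x,y)+\beta^2-1 .
$$
This proves (c) and shows that $\bar z$ is $1$-stationary. At $\bar z$,
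$$
(1-2\theta)G=U\big(e_0e_0^\top-J+\mathcal R(e_0e_0^\top)\big)V^\top+(\beta^{-1}-\beta)E .
$$
Thus $\|G_{S,T}\|_2\le(1+\theta)/(1-2\theta)\le1+8\theta$, while $\|\bar x\|\|\bar y\|=1$. Since $E\bar y=0$ and $E^\top\bar x=0$, (\ref{first}) gives $\nabla f(\bar z)=0$. This proves (b).

For the last claim, use the orthogonal matrices $I_j-\frac2j{\bf 1}{\bf 1}^\top$ with $j=s,t$, where ${\bf 1}$ is the vector of ones. Compute a rational $LDL^\top$ factorization of $\mathcal H/(1-2\theta)$. Each pivot $p/q=pq/q^2$ is a sum of $O(\log(2pq))$ rational squares, because each power of two in the binary expansion of $pq$ is a square or a sum of two squares. Taking one row of $\A$ for each square gives a rational $\A$.
\ep

\subsubsection{Models from composition formulas}

Let $M(x)$ be a matrix with $N$ columns and at most $t-s$ rows. Suppose that it depends linearly on $x\in\R^s$ and satisfies
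\begin{equation}\label{compose}
M(x)^\top M(x)=\|x\|^2I_N .
\end{equation}
The empty matrix, with $N=0$, is allowed. For $0\le q\le s-1$ and $0\le i\le N$, call the pair $(q,i)$ {\it readable} if $i=0$ or if some row of $M(x)$ equals $x_qe_i^\top$. We use two choices of $M$.
\begin{itemize}
\item[(M1)] $M(x)=I_N\otimes x$. It has $sN$ rows, and every pair is readable.
\item[(M2)] Define symmetric matrices by
$$
C_1:=(x_1),\qquad C_{i+1}:=\begin{pmatrix}C_i&x_{i+1}I\\ x_{i+1}I&-C_i\end{pmatrix}.
$$
Then $C_{s-1}$ has order $2^{s-2}$, and $C_{s-1}^2=(x_1^2+\cdots+x_{s-1}^2)I$. Form the block diagonal matrix with $\lceil N/2^{s-2}\rceil$ copies of $C_{s-1}$, and stack its first $N$ columns below $x_0I_N$. The result satisfies (\ref{compose}) and has at most $2N+2^{s-2}$ rows. Every pair $(0,i)$ is readable.
\end{itemize}

\begin{definition}
A chain for $M$ is a sequence of monomials $\lambda_0=1,\lambda_1,\ldots,\lambda_N$ in which each $\lambda_j$ with $j\ge1$ has the form $x_px_q\lambda_i$, where $p\ge1$, $i<j$ and $(q,i)$ is readable. A polynomial is representable if it is a linear combination of monomials $x_px_q\lambda_i$ with $p\ge1$ and $(q,i)$ readable.
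\end{definition}

\begin{lemma}\label{simulate}
Let $Q_0,Q_1,\ldots,Q_r$ be representable for a given chain, and let $0<\theta\le1/4$. Then there are a $\theta$-model $\Phi$, a number $\eta>0$ and a polynomial map $Y:\R^s\to\R^t$ with $Y(e_0)=e_0$ such that, on $\Sigma$,
\begin{align}
\Phi(x,Y(x))&=\eta\Big(\sum_{i=1}^rQ_i(x)^2-Q_0(x)^2\Big),\label{sim1}\\
\Phi(x,y)&\ge\eta\Big(\frac12\sum_{i=1}^rQ_i(x)^2-2Q_0(x)^2\Big).\label{sim2}
\end{align}
In particular, $\e$ is a critical point of $\Phi$ on $\Sigma$.
\end{lemma}

\noindent{\bf Proof}. Write $y=(y',v,w)$, where $v$ has one entry for each row of $M$ and $w$ holds any remaining entries. For a small $\varepsilon>0$, put
$$
Y(x):=\big(x,\ M(x)(\varepsilon\lambda_1,\varepsilon^2\lambda_2,\ldots,\varepsilon^N\lambda_N)^\top,\ 0\big).
$$
For each readable pair $(q,i)$, some coordinate $y_{[q,i]}$ of $y$ takes the value $\varepsilon^ix_q\lambda_i$ at $y=Y(x)$. If $\lambda_j=x_px_q\lambda_i$, let $\Lambda_j(x,y):=\varepsilon^{j-i}x_py_{[q,i]}$. Then $\Lambda=(\Lambda_1,\ldots,\Lambda_N)$ is bilinear, its coefficients are at most $\varepsilon$, and $\Lambda_j(x,Y(x))=\varepsilon^j\lambda_j$. Define
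$$
\Phi_0:=\|x\|^2\|y\|^2-2\langle x,y'\rangle+1-2\langle M(x)^\top v,\Lambda\rangle+\|\Lambda\|^2 .
$$
For small $\varepsilon$ this is a $(\theta/2)$-model. On $\Sigma$, (\ref{compose}) gives
\begin{equation}\label{squares}
\Phi_0=\|y'-x\|^2+\|v-M(x)\Lambda(x,y)\|^2+\|w\|^2 .
\end{equation}
So $\Phi_0(x,\cdot)$ is a nonnegative quadratic polynomial that vanishes at $Y(x)$. It therefore equals its quadratic part evaluated at $\Delta:=y-Y(x)$. This gives
\begin{equation}\label{coercive}
\Phi_0(x,y)\ge(1-\theta/2)\|\Delta\|^2\ge\tfrac12\|\Delta\|^2 .
\end{equation}

Replace each monomial $x_px_q\lambda_j$ of $Q_i$ by $\varepsilon^{-j}x_py_{[q,j]}$. We obtain a bilinear form $\tilde Q_i$ with $\tilde Q_i(x,y)=Q_i(x)+\tilde Q_i(x,\Delta)$. Set
$$
\Phi:=\Phi_0+\eta\Big(\sum_{i=1}^r\tilde Q_i^2-\tilde Q_0^2\Big).
$$
Choose $\eta>0$ so small that $\Phi$ is a $\theta$-model and $2\eta\sum_{i=0}^r\tilde Q_i(x,\Delta)^2\le\frac12\|\Delta\|^2$ for all $\Delta$ and all unit $x$. Then (\ref{sim1}) is immediate. Inequality (\ref{sim2}) follows from (\ref{coercive}) and the bounds $\frac12\alpha^2-\delta^2\le(\alpha+\delta)^2\le2\alpha^2+2\delta^2$. Finally, $Q_0(e_0)=0$, so (\ref{sim2}) gives $\Phi\ge-C\|x-e_0\|^2$ on $\Sigma$. Since $\Phi(\e)=0$, the point $\e$ is critical.
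\ep

\begin{lemma}\label{attain1}
The following integers are attainable:
\begin{itemize}
\item[(i)] $2^s$;
\item[(ii)] $2d^{s-1}$, for each integer $d\ge2$ with $s+2(s-1)(d-1)+2^{s-2}\le t$;
\item[(iii)] $2t$, if $s=2$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof}. For (i), take $N=0$, $d=2$ and
$$
Q_i=x_0x_{i+1}-x_i^2\quad(1\le i\le s-2),\qquad Q_0=x_{s-1}^2 .
$$
For (ii), take (M2) with the chain of all $(x_0x_i)^j$, where $1\le i\le s-1$ and $1\le j\le d-1$. Thus $N=(s-1)(d-1)$. Let
$$
Q_i=x_0x_{i+1}-(x_0x_i)^d\quad(1\le i\le s-2),\qquad Q_0=(x_0x_{s-1})^d .
$$
In both cases, $\tau:=x_1$ and $\rho:=(Q_1,\ldots,Q_{s-2})$ are local coordinates on the unit sphere at $e_0$. Put $D:=d^{s-1}$. On the curve $\rho=0$ we have $Q_0=\tau^D(1+o(1))$, so $\e$ is not a local minimizer by (\ref{sim1}). By (\ref{sim2}) and Lemma \ref{valley} with $g=h=0$, we have $\Phi\ge-C\tau^{2D}$ near $\e$. This proves (i) and (ii).

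For (iii), take (M1) with $N=\lfloor t/2\rfloor-1$, $\lambda_j=x_1^{2j}$, $r=0$ and $Q_0=x_1^{2N+2}$.

\emph{Case 1}: $t$ is even. Then $Q_0=x_1^t$, and the claim follows from (\ref{sim1}) and (\ref{sim2}).

\emph{Case 2}: $t$ is odd. Then $Q_0=x_1^{t-1}$. In the proof of Lemma \ref{simulate}, $w$ is now a scalar that does not occur in $\Lambda$ or $\tilde Q_0$. We replace $\Phi$ by
$$
\Phi':=\Phi_0-2\sqrt\eta\,wx_1\tilde Q_0 ,
$$
which is a $\theta$-model for small $\eta$. By (\ref{squares}), on $\Sigma$,
$$
\Phi'=\Phi_0|_{w=0}+(w-\sqrt\eta\,x_1\tilde Q_0)^2-\eta x_1^2\tilde Q_0^2 .
$$
Apply (\ref{coercive}) at $(y',v,0)$, together with $\tilde Q_0^2\le2Q_0^2+2\tilde Q_0(x,\Delta)^2$. For small $\eta$ this gives $\Phi'\ge-2\eta x_1^{2t}$. On the other hand, $\Phi'=-\eta x_1^{2t}$ when $(y',v,0)=Y(x)$ and $w=\sqrt\eta\,x_1^t$.
\ep

\begin{example}
For $s=t$ and small $\eta>0$, the model in Lemma \ref{attain1}(i) is
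$$
\|xy^\top-I_s\|^2-(s-1)+\eta\sum_{i=1}^{s-2}(x_{i+1}y_0-x_iy_i)^2-\eta(x_{s-1}y_{s-1})^2 .
$$
For $s=t=10$, it yields a $1023$-stationary point of (\ref{model}) that is not a local minimizer.
\end{example}

\subsubsection{Models confined to a quadric}

Lemma \ref{attain1}(ii) needs $t>2^{s-2}$. The next construction has no such restriction. It forces $\|x\|^2$ to equal the square of a linear form along the descent curve, so that each power in the chain occupies a single entry of $y$.

\begin{lemma}\label{attain2}
Let $s\ge3$ and $d:=\lfloor\frac{t-s}{s-2}\rfloor+2$. Then $d\ge t/s$, and $2d^{s-2}$ is attainable.
\end{lemma}

\noindent{\bf Proof}. We have $d>\frac{t-s}{s-2}+1\ge t/s$. Put $a:=s-2$, $k:=d-2$ and $D:=d^a$. Write $y=(y',v,w)$, where $v=(v_{ij})$ with $1\le i\le a$ and $1\le j\le k$, and $w$ holds the other $t-s-ak$ entries. Use the conventions
$$
v_{i0}:=y_i,\qquad v_{i,k+1}:=y_{i+1}\ \ (i<a),\qquad v_{a,k+1}:=0 .
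$$
Let $\ell(x):=x_0+x_{s-1}$. For $\varepsilon>0$, define
\begin{align*}
R_{ij}&:=\ell(x)v_{ij}-\varepsilon^{k+1-j}x_iv_{i,j-1}\qquad(1\le i\le a,\ 1\le j\le k+1),\\
g(x)&:=\|x\|^2-\ell(x)^2,\qquad
h(y):=\sum_{i=1}^a\sum_{j=1}^k\big(v_{ij}^2-\varepsilon v_{i,j-1}v_{i,j+1}\big),\\
P&:=\|x\|^2\|y'\|^2-2\langle x,y'\rangle+1+\|x\|^2\|w\|^2+\sum_{i=1}^a\sum_{j=1}^kR_{ij}^2\\
&\qquad+\varepsilon\big(\langle x,y'\rangle-\ell(x)\ell(y')\big)^2+\varepsilon\sum_{i=1}^{a-1}R_{i,k+1}^2,\\
\Phi&:=P+g(x)h(y)-\varepsilon R_{a,k+1}^2 .
\end{align*}
As $\varepsilon\to0$, the double sum in $P$ tends to $\ell(x)^2\|v\|^2$ and $gh$ tends to $g(x)\|v\|^2$. These limits add up to $\|x\|^2\|v\|^2$. Hence $\Phi$ is a $\theta$-model for small $\varepsilon$, which we now fix.

The map $(x,y)\mapsto(x/\|x\|,\|x\|y)$ preserves $\Phi$. It is a local diffeomorphism at $\e$ from the hyperplane $\ell(x)=1$ onto $\Sigma$. So we may work on that hyperplane.

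{\bf Part 1}. We choose local coordinates. Let $\tau:=x_1$, and let $\rho$ list the $s+t-2$ functions
\begin{gather*}
\langle x,y'\rangle-1,\qquad x_0y_q-x_qy_0\ \ (1\le q\le s-1),\qquad \langle x,y'\rangle-\ell(y'),\\
R_{ij}\ \ \big((i,j)\ne(a,k+1)\big),\qquad\mbox{the entries of }w .
\end{gather*}
Their differentials at $\e$ on the hyperplane are, in the same order,
$$
{\rm d}y_0-{\rm d}x_{s-1},\quad {\rm d}y_q-{\rm d}x_q,\quad -{\rm d}x_{s-1}-{\rm d}y_{s-1},\quad {\rm d}v_{ij},\quad {\rm d}w .
$$
The forms ${\rm d}v_{ij}$ include ${\rm d}y_2,\ldots,{\rm d}y_a$. Together with ${\rm d}x_1$, these differentials vanish simultaneously only on the zero vector. So $(\tau,\rho)$ are local coordinates. By Lagrange's identity,
$$
\|x\|^2\|y'\|^2-2\langle x,y'\rangle+1=(\langle x,y'\rangle-1)^2+\sum_{p<q}(x_py_q-x_qy_p)^2 .
$$
Hence $P\ge c\|\rho\|^2$ near $\e$.

{\bf Part 2}. We evaluate $\Phi$ on the curve $\rho=0$. There $y'$ is a multiple of $x$, and $\ell(y')=\langle x,y'\rangle=1$. Thus $y'=x$ and $\|x\|=1$, so $P=0$ and $g=0$.

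The equations $R_{ij}=0$ show that $v_{ij}$ is a positive constant times $x_i^{j+1}$ for $(i,j)\ne(a,k+1)$. In particular, $x_{i+1}$ is a positive constant times $x_i^d$ for $1\le i<a$. Therefore
$$
R_{a,k+1}=-x_av_{ak}=-c\,\tau^D
$$
for some $c>0$. So $\Phi=-\varepsilon c^2\tau^{2D}$ on the curve, and $\e$ is not a local minimizer.

For $1\le j\le k$ and $(i,j)\ne(a,k)$, the same equations give
$$
\varepsilon v_{i,j-1}v_{i,j+1}=\varepsilon^{k+1-j}x_iv_{i,j-1}v_{ij}=v_{ij}^2 .
$$
Hence on the curve $h=v_{ak}^2=O(x_a^{2k+2})=O(|\tau|^D)$ if $k\ge1$, and $h=0$ if $k=0$. Both $h$ and $R_{a,k+1}$ have zero differential at $\e$. Lemma \ref{valley} with $\varphi=\sqrt\varepsilon R_{a,k+1}$ now gives $\Phi\ge-C\tau^{2D}$ near $\e$.
\ep

\subsubsection{The lower bound}

\begin{theorem}\label{lower}
Let $2\le s\le t$, $m>s$, $n>t$, $\kappa>1$ and $\omega>1$. There are an integer $D\ge2\max\{2,t/(3s)\}^{s-1}$, equal to $2t$ if $s=2$, noiseless data $(\A,b)$ and a point $\bar z=(\bar x,\bar y)\in F$ such that:
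\begin{itemize}
\item[(i)] $\|Z\|^2\le\|\A(Z)\|^2\le\kappa\|Z\|^2$ for all $Z\in\R^{m\times n}$;
\item[(ii)] $\|\bar x\|_0=s$, $\|\bar y\|_0=t$, $\nabla f(\bar z)=0$, and $\bar z$ has residual level at most $\omega$;
\item[(iii)] $\bar z$ is $(D-1)$-stationary, but it is not a local minimizer of (\ref{model}).
\end{itemize}
\end{theorem}

\noindent{\bf Proof}. We first find an attainable $D$. For $s=2$, use Lemma \ref{attain1}(iii). Let $s\ge3$. Since $2^s$ is attainable, it is enough to attain a number at least $2(t/(3s))^{s-1}$.

\emph{Case 1}: $t/s\le3^{s-1}$. Lemma \ref{attain2} gives an attainable number at least $2(t/s)^{s-2}\ge2(t/(3s))^{s-1}$.

\emph{Case 2}: $t/s>3^{s-1}$. Put $d:=\lceil t/(3s)\rceil\ge2$. Then $2(s-1)(d-1)<2t/3$ and $s+2^{s-2}\le s3^{s-2}<t/3$. So $2d^{s-1}$ is attainable by Lemma \ref{attain1}(ii).

Now choose $0<\theta\le1/4$ with $1+8\theta\le\min\{\kappa,\omega\}$, and take a $\theta$-model that attains $D$. It is critical at $\e$ because $D\ge2$. Lemma \ref{realize} gives (i) and (ii). By part (c) of that lemma, $\bar z$ is not a local minimizer, and $f(z)\ge f(\bar z)-C\|z-\bar z\|^D$ for feasible $z$ near $\bar z$. This proves (iii).
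\ep

The characterizations of stationarity in \cite{DHZ26} require certain entries of $\nabla f$ to vanish or to be bounded. Hence $\bar z$ is ${\rm N^B}$-, ${\rm N^C}$-, ${\rm T^B}$-, ${\rm T^C}$- and M-stationary, and it is $L$-like stationary for every $L>0$. Since $f$ is convex in each block, $\bar x$ minimizes $f(\cdot,\bar y)$ over $\R^m$ and $\bar y$ minimizes $f(\bar x,\cdot)$ over $\R^n$. In particular, $\bar z$ is a CW minimum, in the sense that no change or exchange of coordinates within a block lowers $f$.

The same orders occur in blind deconvolution, although here we make no claim about conditioning or noise.

\begin{corollary}
For $s,t,m,n$ and $D$ as in Theorem \ref{lower}, conclusion (iii) also holds for some data of the form $\A xy=(H_1x)\odot(H_2y)$, where $\odot$ is the entrywise product.
\end{corollary}

\noindent{\bf Proof}. Let $p$ range over the vectors $e_i$ and $e_i\pm e_j$ $(i<j)$ of $\R^m$, and let $q$ range over the same vectors of $\R^n$. The forms $(p^\top x)^2(q^\top y)^2$ span the biquadratic forms, and their sum is $(2m-1)(2n-1)\|x\|^2\|y\|^2$. So, for $\kappa$ close to $1$, the tensor of Theorem \ref{lower} satisfies
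$$
\|\A xy\|^2=\sum_{p,q}c_{pq}^2(p^\top x)^2(q^\top y)^2\quad\mbox{with all }c_{pq}>0 .
$$
Give $H_1$ the rows $c_{pq}p^\top$ and $H_2$ the rows $q^\top$. The products $(p^\top x)(q^\top y)$ span the bilinear forms, so $\langle b,\A xy\rangle=\langle b',(H_1x)\odot(H_2y)\rangle$ for some $b'$. The new objective differs from $f$ by a constant.
\ep

\subsection{Complexity of testing local optimality}

Since $f$ is a quartic, one might hope for an efficient exact test that does not proceed order by order. Under standard assumptions, Lemma \ref{simulate} excludes this as well.

\begin{theorem}\label{hard}
Fix $\kappa>1$ and $\omega>1$. Consider the problem of deciding, from $s$, $t$ and rational $\A$, $b$, $\bar z$, whether $\bar z$ is a local minimizer of (\ref{model}). Restrict it to noiseless instances that satisfy (i) and (ii) of Theorem \ref{lower}.
\begin{itemize}
\item[(i)] The problem is $\forall\R$-hard, and hence co-NP-hard.
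\item[(ii)] Unless ETH fails, there is no computable $h$ such that it can be solved in time $h(s)L^{o(s)}$ on inputs of length $L$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof}. Let $s\ge3$, and let $Q_1,\ldots,Q_r$ be integer forms of the same even degree $d\ge2$ in $u=(x_1,\ldots,x_{s-1})$. Suppose that every nonzero common real zero has $x_1\ne0$. Put $Q_0:=x_1^{d+2}$.

With (M1), each monomial of $Q_0,\ldots,Q_r$ becomes representable after at most $d/2$ elements are added to the chain. Let $N$ be the total number added, and put $t:=s(N+1)$. Apply Lemma \ref{simulate} with a fixed rational $\theta\le1/4$ such that $1+8\theta\le\min\{\kappa,\omega\}$. Its conditions on $\varepsilon$ and $\eta$ can be met by bounding sums of coefficients, so both numbers may be taken to be powers of two of polynomial bit length. Lemma \ref{realize} then produces an instance of the required kind, in time polynomial in $s$, $d$ and the length of the list of monomials and coefficients.

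If $Q_1,\ldots,Q_r$ have no nonzero common real zero, then $\sum_{i\ge1}Q_i^2\ge c\|u\|^{2d}$. This is at least $4Q_0^2$ for small $u$, so $\bar z$ is a local minimizer by (\ref{sim2}). If $u^\circ$ is a common zero of norm one, then (\ref{sim1}) is negative at $x=(\sqrt{1-\tau^2},\tau u^\circ)$ for small $\tau\ne0$. Thus $\bar z$ is a local minimizer exactly when there is no nonzero common real zero.

(i) Take an instance of Lemma \ref{known}(i) in the variables $x_2,\ldots,x_{s-2}$. Homogenize each polynomial to degree two with $x_1$, and add the form $x_1^2-x_2^2-\cdots-x_{s-1}^2$. Every nonzero common zero has $x_1\ne0$. Such a zero exists exactly when the original polynomials have a common zero in the unit ball.

(ii) Take $k\ge2$ and a simple graph on $\{1,\ldots,\nu\}$ with at least one edge. Let $\mathcal E$ be its set of ordered pairs of adjacent vertices. Put $s:=k+2$, and use the forms
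$$
\prod_{(\alpha,\beta)\in\mathcal E}\big((x_i-\alpha x_1)^2+(x_j-\beta x_1)^2\big),\qquad 2\le i<j\le k+1 .
$$
Each has degree $2|\mathcal E|$ in three variables, so it can be expanded in polynomial time. A common zero with $x_1=0$ is trivial. The common zeros with $x_1=1$ are the ordered $k$-cliques. The instance has length polynomial in $\nu$ and $k$, so the claim follows from Lemma \ref{known}(ii).
\ep

Theorems \ref{low}, \ref{upper} and \ref{lower} combine into the following description of the order.

\begin{theorem}
Let $2\le s\le t$, $m>s$ and $n>t$, and write $K=K(s,t;\kappa,\omega)$. Then
$$
\begin{array}{ll}
K=1&\mbox{if }\ \omega\le1,\ \kappa\ge1,\\[1mm]
K=2&\mbox{if }\ \omega>1,\ \kappa=1,\\[1mm]
2\max\{2,\,t/(3s)\}^{s-1}\le K\le2(66t/s)^{s-1}\quad&\mbox{if }\ \omega>1,\ \kappa>1 .
\end{array}
$$
In the last case, $K=2t$ when $s=2$.
\end{theorem}

\section{Conclusion}\label{sect4}

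For $2\le s\le t$, we have measured the gap between the first-order conditions of \cite{DHZ26} and local optimality. For a $\kappa$-conditioned tensor, there is no gap up to residual level one. Above that level, second-order conditions close the gap for an exact isometry. Under any weaker bound on the condition number, the required order is $(\Theta(t/s))^{s-1}$, even for noiseless data, and exact testing is $\forall\R$-hard. Arbitrary tensors obey an upper bound of the same form, so near isometry can improve at most the constant in the base. We have not determined the exact order for $s\ge3$, or the smallest number of measurements for which the lower bound persists.

\end{document}
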